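# Near-Optimal Approximation for the Vital Core Connectivity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a complete graph with non-negative edge costs, some of whose vertices form a vital core. For integers $k\ge l\ge 1$, the *vital core connectivity problem* (VCC) asks for a cheapest $k$-edge connected spanning multi-subgraph whose restriction to the core is $l$-edge connected. Boyd and Cameron gave approximation guarantees of $\frac83$, $\frac{19}{6}$ and $\frac52$, depending on the range of $l$. We give deterministic polynomial-time algorithms with guarantee $2$ for all $k$ and $l$, and $1+O(\frac{\log l}{l})$ for $l\ge2$. The hidden constant is independent of $k$ and of $G$. Both guarantees also bound the integrality gap of the cut relaxation. This gap is at least $1+\frac1l$ for odd $l$, so the first bound is exact for $l=1$, and the second is best possible apart from the factor $O(\log l)$. For $l=1$, measured against the integer optimum, we obtain $\frac32$ for even $k$ and $\frac32+\frac1{2k}$ for odd $k$. The first two results extend to any number of disjoint cores.

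## 1 Introduction

In many networks some centres matter more than others. The whole network should survive a number of link failures, and the important centres should stay well connected even if all the other centres are lost. Boyd and Cameron [3] modelled this as follows. We are given a complete graph $G=(V,E)$, rational costs $c\ge0$, a non-empty set $V^*\subseteq V$ of *vital* vertices, and integers $k\ge l\ge1$. Problem VCC$(k,l,V^*)$ asks for a minimum cost $k$-edge connected spanning multi-subgraph $H$ such that $H[V^*]$ is $l$-edge connected. It is NP-hard [3]. Its cut relaxation, LP(VCC), is

$$
\begin{aligned}
\text{minimize}\quad & cx\\
\text{subject to}\quad & x(\delta_G(S))\ge k && \text{for all } \emptyset\ne S\subsetneq V,\\
& x(\delta_{G[V^*]}(S))\ge l && \text{for all } \emptyset\ne S\subsetneq V^*,\\
& x\ge0.
\end{aligned}
$$

The main theorem of [3] bounds the approximation guarantee and the integrality gap by $\frac83$ for $l\ge\lceil\frac k2\rceil$ and by $\frac{19}6$ for $2\le l<\lceil\frac k2\rceil$. The precise bounds exceed $2$ whenever $k>l\ge2$. For $l=1$ the guarantee in [3] is $\frac52-\frac2k$ for even $k$ and $\frac52-\frac3{2k}$ for odd $k$. We know of no later work on VCC itself.

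We prove that, for an absolute constant $C$ and all $k\ge l\ge2$, both the approximation guarantee and the integrality gap are at most

$$\min\Big\{2,\ 1+\frac{C\log l}{l}\Big\}.$$

The constant $C$ is large, so the second term is the better one only for large $l$. For $l=1$ we show that the integrality gap is exactly $2$, and we give a guarantee of $\frac32$ for even $k$ and $\frac32+\frac1{2k}$ for odd $k$. These results strictly improve the guarantees of [3] for every pair $k>l$ other than $(2,1)$. All our algorithms are deterministic and run in polynomial time with $k$ and $l$ in binary.

**VCC and Multi-$k$-edge Connectivity**

The case $V^*=V$ is the $k$-edge connected multi-subgraph problem, multi-$k$EC, on which there has been much progress since [3]. Karlin, Klein, Oveis Gharan and Zhang [8] obtained a guarantee of $1+O(1/\sqrt k)$. Hershkowitz, Klein and Zenklusen [6] obtained $1+\frac{10}k$. Kumar and Swamy [12] reduced this to $1+\frac2k$ for even $k$ and $1+\frac3k$ for odd $k$, relative to the LP; see also Nutov and Cohen [14].

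There are two direct ways to apply [12] to VCC. Solving the two requirements separately gives $2+\frac3k+\frac3l$. Making both the core and the graph with the core contracted $k$-edge connected gives $\frac{k+3}l$. Neither bound approaches $1$ unless $k/l$ does. The obstacle is that a core edge serves two systems of cuts, and the tight cuts of one system need not uncross with those of the other.

**VCC, Discrepancy and Light Spanners**

We round both systems together by grouping nearby edge ends along a tree and repeatedly halving the number of fractional edges. Such grouping appears in the work of Karmarkar and Karp [9] on bin packing and of Bohus [1] on discrepancy. The count of fractional edges comes from uncrossing, as in Jain [7].

Used directly, this method pays for a spanning tree at every scale of edge cost. We coarsen the tree from one scale to the next, and pay only for the decrease in its length. This accounting is adapted from the light spanner analyses of Chechik and Wulff-Nilsen [4], Borradaile, Le and Wulff-Nilsen [2], and Le and Solomon [13]. The step that makes it work for LP rounding is Lemma 7, which rounds inside a subtree at a cost proportional to how far that subtree is from being a shortest path.

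Section 2 contains the lower bounds and the $2$-approximation algorithm. Section 3 proves the main result and then treats $l=1$. Section 4 deals with several cores.

We use the following notation. The optimal values of VCC and LP(VCC) are $opt$ and $opt_{LP}$, and $E^*$ is the edge set of $G[V^*]$. A multiset of edges is identified with its incidence vector. For a partition $P$ of the vertices of a graph, $E_P$ is the set of edges joining different parts. If every cut has $x$-value at least $j$, then summing over the parts gives

$$x(E_P)\ge \tfrac j2\,(|P|-1). \tag{1}$$

By the standard descriptions of the spanning tree and $T$-join dominants [15], a minimum spanning tree then costs at most $\frac2j cx$, and a minimum $T$-join costs at most $\frac1j cx$. Finally, moving weight from an edge of $E^*$ onto a walk in $G[V^*]$ with the same ends decreases no cut of $G$ or of $G[V^*]$. We call this *rerouting*.

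## 2 Lower Bounds for VCC; and a 2-Approximation Algorithm

There is an $\varepsilon>0$ such that multi-$k$EC, with $k$ part of the input, has no $(1+\frac\varepsilon k)$-approximation algorithm unless P = NP [6, Theorem 1.4]. Taking $V^*=V$ and $l=k$ rules out a guarantee of $1+\frac\varepsilon l$ for VCC under the same assumption. There is also a simple lower bound for the relaxation.

**Proposition 1** *For odd $l$ and every $k\ge l$, the integrality gap of LP(VCC) is at least $1+\frac1l$.*

**Proof:** Take $n$ vital vertices, with costs equal to distances on a cycle of unit edges. Add one further vertex, joined to all of them at cost $0$. Put $\frac l2$ on the cycle edges and $k$ on the free edges. This shows that $opt_{LP}\le\frac{nl}2$.

By rerouting, some optimal integer solution uses only cycle edges in the core. Any two of these form a cut of the core, so at most one has multiplicity below $\frac{l+1}2$. Hence $opt\ge(n-1)\frac{l+1}2$. Now let $n\to\infty$. ■

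In particular, the integrality gap bounds stated in [3, Theorem 22] for $l=1$ and $k\le2$ do not hold for LP(VCC). The proof of Lemma 21 there identifies the cut relaxation with the stronger partition relaxation. The approximation guarantees of [3] are unaffected.

For positive integers $j$ and $i$, let $\mathcal P(j,i)$ be the set of $y\in\mathbb R^E_{\ge0}$ satisfying

$$
\begin{aligned}
y(E_P)&\ge j(|P|-1) &&\text{for all partitions $P$ of $G$},\\
y(E_P)&\ge i(|P|-1) &&\text{for all partitions $P$ of $G[V^*]$}.
\end{aligned}
$$

Our use of it resembles the use of arborescence packings by Khuller and Vishkin [10].

**Lemma 2** *The minimum of $cy$ over $\mathcal P(j,i)$ is attained by an integer vector, which can be found in polynomial time.*

**Proof:** For $F\subseteq E$, let $\kappa(F)$ and $\kappa^*(F)$ be the numbers of components of $(V,E\setminus F)$ and $(V^*,E^*\setminus F)$. For $y\ge0$, the two systems are equivalent to $y(F)\ge j(\kappa(F)-1)$ and $y(F)\ge i(\kappa^*(F)-1)$ for all $F\subseteq E$. Both right-hand sides are integer valued, non-decreasing and supermodular, since graphic matroid rank is submodular. Thus $\mathcal P(j,i)$ is the intersection of two integer contrapolymatroids. Such an intersection is an integer polyhedron, over which one can optimize in polynomial time [15, Chapters 46 and 47]. ■

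**Theorem 3** *For all $k\ge l\ge1$, a solution of VCC of cost at most $2\,opt_{LP}$ can be found in polynomial time. For $l=1$ and every $k$, the integrality gap is exactly $2$.*

**Proof:** Return a cheapest integer vector of $\mathcal P(k,l)$. The inequalities for partitions with two parts show that it is feasible. If $x$ is feasible for LP(VCC), then $2x\in\mathcal P(k,l)$ by (1), so Lemma 2 gives the cost bound. The last claim follows from Proposition 1. ■

## 3 The Vital Core Connectivity Problem

Replace the cost of each edge of $E^*$ by the distance between its ends in $G[V^*]$. This does not increase $opt_{LP}$. By rerouting, a solution for the new costs gives one of equal cost for the old. We may therefore assume the triangle inequality on $V^*$.

Fix a feasible solution $x$ of LP(VCC). Let $x^*$ be its part on $E^*$, and let $x'=x-x^*$. Call $w\in\mathbb R^{E^*}_{\ge0}$ *admissible* if $w+x'$ is feasible for LP(VCC). Writing $\delta$ for $\delta_{G[V^*]}$, admissibility amounts to a fixed lower bound on $w(\delta(S))$ for each $S\subseteq V^*$. Let $\mu$ be the cost of a minimum spanning tree of $G[V^*]$, so that $\mu\le\frac2l cx^*$. Put

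$$M=\max\{l,1000\},\qquad K=160\lceil\log_2 M^5\rceil,\qquad L=10K+40.$$

### 3.1 Preliminary Results

The following theorem is used only in the last step of the algorithm.

**Theorem 4 ([6], Theorem 2.1)** *Let a graph with costs $c\ge0$ be given, together with a vector $y\ge0$ for which every cut has value at least an integer $j$. In polynomial time one can find $z$ such that $cz\le cy$, each $z_e$ is $\lfloor y_e\rfloor$ or $\lceil y_e\rceil$, and every cut has $z$-value at least $j-10$.*

The *nodes* of the trees and forests below are copies of vital vertices, and a vertex may have several copies. An edge between two nodes stands for the corresponding edge of $E^*$. If the two nodes are copies of one vertex, the edge has cost $0$ and stands for the zero vector. Thus, for a forest $D$, the number of its edges crossing $S$ is $D(\delta(S))$.

The edges still to be rounded are kept in a list of *links*, in which parallel edges and loops are allowed. Each link $e$ has a value $y_e\in[0,1]$. We also write $y$ for the vector on $E^*$ obtained by adding up these values.

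**Lemma 5** *Let $b\ge0$, let $b+y$ be admissible, and suppose that the ends of the links lie at no more than $n$ vertices. Let a linear objective and at most $n$ further linear functions of the link values be given. In polynomial time we can find values $y'$ in $[0,1]$, at most $5n$ of them fractional, such that $b+y'$ is admissible, the objective does not increase, and the further functions are unchanged.*

**Proof:** The bounds, the admissibility constraints and the equations for the further functions define a polytope containing $y$. We can separate over it by minimum cut computations. Let $y'$ be an optimal vertex. The number of fractional links equals the rank of the tight cut constraints and the equations, restricted to those links.

We use the standard uncrossing lemma [7]: if all cuts of a non-negatively weighted graph have value at least $j$, then, on the support, the cuts of value $j$ are spanned by those of a laminar family. Apply it to $b+y'+x'$ on $G$ and to $b+y'$ on $G[V^*]$. A laminar family has at most $2n$ distinct non-empty intersections with a set of $n$ vertices. So each cut system has rank at most $2n$ on the fractional links. The equations add at most $n$. ■

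Suppose that a path in a tree has been chosen as its *spine*. The *span* of a link is the set of spine edges on the tree path between its ends. For a spine edge $f$, let $load_f(y)$ be the total value of the links whose span contains $f$.

**Lemma 6** *Let $D$ be a forest with $g$ components, let $b\ge0$, and let $b+y$ be admissible. Suppose that the ends of the links lie at no more than $gM^5$ nodes of $D$. For any linear objective, we can find in polynomial time values $y'$ in $[0,1]$, at most $20g$ of them fractional, such that $b+y'+KD$ is admissible and the objective does not increase. If $D$ is a tree with a spine, we can also ensure that no load changes by more than $K$.*

**Proof:** Root each component and list its nodes in depth-first preorder. The nodes below any edge then form an interval of the list. If there is a spine, root the tree at one end of it and always visit the spine child last. The nodes below a spine edge then form a final segment. Consequently, for links with ends at $n$ nodes, there are at most $n$ distinct non-zero load functions. We preserve these in every application of Lemma 5.

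A first application leaves at most $5gM^5$ fractional links. From now on, integral links are frozen. While the number $m$ of fractional links exceeds $20g$, perform the following phase.

In each component, list the ends of the fractional links in the order of their nodes. Cut this list into consecutive groups of $40$, the last possibly smaller. There are at most $\frac m{20}+g$ groups in all. Move every end to the first node of its group.

An end is moved across an edge $f$ of $D$ only if its group has ends on both sides of $f$. There are at most two such groups, and at most one if $f$ is on the spine. Hence, for any values $\eta$ in $[0,1]$, the vector $\bar\eta$ of the moved links satisfies

$$|\bar\eta(\delta(S))-\eta(\delta(S))|\le80\,D(\delta(S))\qquad\text{for all } S\subseteq V^*. \tag{2}$$

So the current vector stays admissible if we move the links and add $80D$. Apply Lemma 5 to the moved links, each keeping its objective coefficient. Then move the ends back and add another $80D$. By (2), the result is admissible.

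At most $5(\frac m{20}+g)\le\frac m2$ links are still fractional. The loads of the moved links were preserved, and at most $40$ ends were moved across any spine edge. So each true load has changed by at most $40$. There are at most $\lceil\log_2M^5\rceil$ phases, and the lemma follows. ■

Lemma 6 pays for $K$ copies of the whole forest. The next lemma pays much less for a tree that is nearly a shortest path, provided that the solution already contains copies of the edge joining the ends of that path. A *window* is a tree $Q$ with two terminal nodes $u$ and $v$, possibly equal. Its spine is the $u$–$v$ path, its *chord* is the edge $uv$, and its *excess* is $\Delta(Q)=c(Q)-c_{uv}\ge0$.

**Lemma 7** *Let $Q$ be a window, and suppose that the ends of the links lie at no more than $M^5$ nodes of $Q$. Let $b\ge0$, and let $w_0=b+L\cdot uv+y$ be admissible. In polynomial time we can find link values $z$ in $\{0,1\}$ and weights $\varphi\ge0$ on the spine such that*

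$$w=b+LQ+\varphi+z$$

*is admissible and $cw\le cw_0+2L\,\Delta(Q)$.*

**Proof:** Write $\Delta=\Delta(Q)$, and put $\varepsilon_e=c(span(e))-c_e$. Consider any links whose spans are non-empty and pairwise disjoint. If we delete their spans from $Q$ and add the links, then $u$ and $v$ remain connected. By the triangle inequality, these links satisfy

$$\sum_e\varepsilon_e\le\Delta. \tag{3}$$

A link with empty span has $\varepsilon_e\le0$. Hence $\varepsilon_e\le\Delta$ for every link.

*Construction.* Apply Lemma 6 to $w_0$ with $D=Q$ and objective $-\sum_e\varepsilon_ey_e$. Round the resulting values $y'$ down. Then $b+L\cdot uv+\lfloor y'\rfloor+(K+20)Q$ is admissible by rerouting, and $load_f(\lfloor y'\rfloor)\le load_f(y)+K$ for every spine edge $f$.

Let $R$ be an inclusion-minimal set of links of value $1$ such that $z=\lfloor y'\rfloor-R$ has $load_f(z)\le load_f(y)$ for all $f$. Put $\varphi_f=load_f(y)-load_f(z)$.

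No spine edge lies in more than $2K$ spans of $R$. Otherwise, among those spans, choose $K$ that reach farthest towards $u$ and $K$ that reach farthest towards $v$. Some span is not chosen, and each of its edges lies in $K$ chosen spans. Its link could be omitted from $R$, contrary to minimality.

Also by minimality, every link of $R$ has a non-empty span. If its tree path uses an edge $f'$ off the spine, it therefore uses one of the at most two spine edges at the spine node nearest to $f'$. So each edge of $Q$ lies on at most $4K$ tree paths of links in $R$. By rerouting $R$, and since $5K+20=\frac L2$, the vector

$$w_1=b+L\cdot uv+z+\tfrac L2\,Q$$

is admissible.

*Admissibility.* Let $S\subseteq V^*$ and $j=Q(\delta(S))$.

*Case 1:* $j=0$. All nodes of $Q$ are on one side of the cut, so $w(\delta(S))=w_0(\delta(S))$.

*Case 2:* $j=1$, and the crossing edge $f$ is on the spine. Then $Q$ and $uv$ each cross once, and $(\varphi+z)(\delta(S))=load_f(y)=y(\delta(S))$. Again $w(\delta(S))=w_0(\delta(S))$.

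*Case 3:* Otherwise. Either $j\ge2$ or the chord does not cross, so the chord crosses at most $\frac j2$ times. Hence $w(\delta(S))\ge w_1(\delta(S))$.

Thus $w$ meets the lower bound on every cut.

*Cost.* We have $cw-cw_0=L\Delta+\sum_e(y_e-z_e)\varepsilon_e$. The change from $y$ to $y'$ contributes at most $0$ to the sum, and rounding down contributes at most $20\Delta$. The spans of $R$ are intervals covering each edge at most $2K$ times, so they split into $2K$ families of disjoint spans. By (3), removing $R$ contributes at most $2K\Delta$. The total is at most $2L\Delta$. ■

To find suitable windows we need trees with many leaves. Bounds of the following kind are well known; see Kleitman and West [11].

**Lemma 8** *In a connected simple graph with $n_3$ vertices of degree at least $3$, a spanning tree with at least $\frac{n_3}7$ leaves can be found in polynomial time.*

**Proof:** Take a maximal collection of vertex-disjoint stars with three leaves. Every other vertex of degree at least $3$ has a neighbour in one of these stars; attach it to that neighbour. A star that receives $a$ vertices becomes a tree with at least $\max\{3,a\}$ leaves.

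In a tree with at least two vertices, the number of leaves is $2+\sum_v\max\{\deg(v)-2,0\}$. For each of our trees this sum is at least $\max\{1,a-2\}\ge\frac{a+4}7$, which is one seventh of its number of vertices. Extending the forest to a spanning tree does not decrease any degree. ■

**Lemma 9** *Let $A$ be a tree of maximum degree at most $3$, and let $\lambda>0$. Suppose that links of cost at most $\frac\lambda{16}$ are given between nodes of $A$. Let $\sigma$ be one plus twice the number of edges of $A$ of cost greater than $\lambda$. In polynomial time we can find*

- *a forest $D\subseteq A$ with $g$ components, each of cost at most $2\lambda$;*
- *node-disjoint windows in $A$, each of cost at most $3M\lambda$; and*
- *a tree $B$, obtained from $A$ by replacing each window by its chord, deleting some nodes and a set $X$ of edges outside the windows, and adding copies of a set $Y$ of links,*

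*such that:*

*(a) apart from exceptional links accounting for at most a fraction $\frac1M$ of $\sum_ec_ey_e$, each link has both ends in $D$ or both ends in one window;*

*(b) each node of $A$ is within distance $4M\lambda$ of a node of $B$;*

*(c) $c(Y)\le\frac12\big(c(X)+\sigma\lambda\big)$ and $g\lambda\le30\big(c(X)+\sigma\lambda\big)$.*

**Proof:** *Cells.* Root $A$ so that each node has at most two children. The weight of a node is the cost of the edge to its parent, and the root has weight $0$. Working upwards, merge each node with the open sets of its children. Close the resulting set as a *cell* if its weight is at least $\lambda$ or it contains the root, and otherwise leave it open.

Each cell induces a subtree of cost less than $2\lambda$. For a cell other than the root cell, this subtree and the edge above it together cost at least $\lambda$. A cell is *special* if it contains the root or meets an edge of $A$ of cost greater than $\lambda$. There are at most $\sigma$ special cells.

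Contracting the cells turns $A$ into a tree $\mathcal T$. Let $\Gamma$ be the simple graph in which two cells are adjacent if an edge of $A$ or a link joins them. Let $\mathcal T'$ be either $\mathcal T$ or the spanning tree of $\Gamma$ from Lemma 8, whichever has more leaves. Let $t$ be its number of leaves, counting a lone cell as a leaf. Then $\mathcal T$ has at most $t$ leaves, and at most $7t$ cells have degree at least $3$ in $\Gamma$.

A cell is *plain* if it is not special and has degree $2$ in each of $\Gamma$, $\mathcal T$ and $\mathcal T'$. It then has the same two neighbours in all three graphs. At most $\sigma+9t$ cells are not plain. The plain cells form maximal paths in $\mathcal T$, which we call *runs*. Replacing each run by an edge gives a tree on the other cells, so there are fewer than $\sigma+9t$ runs.

*The forest and the windows.* Let the components of $D$ be the cells that are not plain, together with the first and last cell of each run. Then $g\le3(\sigma+9t)$. A link that does not have both ends in $D$ lies within one plain cell or joins consecutive cells of a run.

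Number the cells along each run, and cut the run after each cell whose number is congruent to $\theta$ modulo $M$. A link is cut for at most one residue $\theta$. Choose $\theta$ so that the cut links have the least total $c_ey_e$, and call these links exceptional. Each piece of a run forms a window, whose terminals are the nodes where the two edges of $A$ leaving it are attached. Plain cells are not special, so each window costs at most $3M\lambda$. This proves (a).

*The new tree.* Keep the edges inside the cells. Represent each edge of $\mathcal T'$ by an edge of $A$ if possible, and otherwise by a link. Delete every non-special leaf cell of $\mathcal T'$ together with the edge attaching it, and replace each window by its chord. The root cell is never deleted, so the neighbour of a deleted cell is not deleted. The result is a tree $B$.

A node of a deleted cell is within $3\lambda$ of a node of an undeleted cell. A node of a window is within $3M\lambda$ of a terminal. This proves (b).

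For each deleted cell, the edges inside it and the edge of $A$ above it belong to $X$. These edge sets are disjoint for different cells, so

$$t\lambda\le c(X)+\sigma\lambda.$$

Each end of an edge of $\mathcal T'$ outside $\mathcal T$ is a leaf of $\mathcal T$ or has degree at least $3$ in $\Gamma$. Such edges therefore form a forest on at most $8t$ cells, and $c(Y)\le8t\cdot\frac{\lambda}{16}=\frac{t\lambda}2$. Together with $g\le3(\sigma+9t)$, this proves (c). ■

### 3.2 Approximation Algorithm and Integrality Gap

The algorithm maintains an admissible vector made up of an integer part $z$, a cheap remainder $r$, the links not yet rounded, and a *reserve* of weights on a tree. It first builds coarser and coarser trees. It then buys a reserve on the coarsest tree and moves it back to the finest, rounding links on the way.

**Algorithm R**

*Input:* An instance of VCC with $k\ge l\ge2$.

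1. Find an optimal solution $x$ of LP(VCC). Set $z=\lfloor x^*\rfloor$ and $r=0$. Make each fractional edge of $x^*$ a link, with its fractional part as value. Round up the links of cost $0$ and move them to $z$. If no link remains, go to Step 5.

   Otherwise let $c_0$ be the least cost of a link, and perform Steps 2–4 once for each $i\in\{0,1,2,3\}$. In pass $i$, put
   $$\lambda_s=32c_0M^{4s+i},\qquad \rho_s=\lambda_s/M^3.$$
   Let $h\ge0$ be least with $\lambda_h>\mu$. A link has *level* $s$ if its original cost lies in $\big(\frac{\lambda_s}{32M},\frac{\lambda_s}{32}\big]$.

2. Let $A_0$ be a minimum spanning tree of $G[V^*]$. For $s=0,\dots,h$:

   (a) Split nodes of $A_s$ into copies joined by edges of cost $0$, so that all degrees are at most $3$. Choose a maximal set $N_s$ of nodes whose pairwise distances under $c$ exceed $\rho_s$.

   (b) Reroute each link $pq$ of level $s$ along $p,p',q',q$, where $p'$ and $q'$ are nearest nodes of $N_s$ to $p$ and $q$. Keep $p'q'$ as the link, and add the weight on the other two edges to $r$.

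   (c) If $s<h$, apply Lemma 9 to $A_s$, $\lambda_s$ and these links. Denote the resulting objects by $D_s,g_s,X_s,Y_s,\sigma_s$, and let $A_{s+1}=B$. Move the exceptional links to $r$.

3. Apply Lemma 6, with objective $c$, to $A_h$ and the links of level $h$. Round these links up, and put them and $KA_h$ into $z$. Place a reserve of $L$ on each edge of $A_h$.

4. For $s=h-1,\dots,0$:

   (a) Apply Lemma 6, with objective $c$, to $D_s$ and the links of level $s$ with both ends in $D_s$. Round these links up, and put them and $KD_s$ into $z$.

   (b) For each window $Q$ of $A_s$, apply Lemma 7 to the remaining links of level $s$ in $Q$, using $L$ units of the reserve on its chord. Put the rounded links into $z$, and let $LQ+\varphi$ be the reserve on $Q$. Move the integer part of the unused reserve on the chord to $z$, and reroute its fractional part into the reserve on the spine.

   (c) Round up the reserve on $Y_s$ and move it to $z$. Place a reserve of $L$ on each edge of $X_s$.

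   When the loop ends, round up the reserve on $A_0$ and move it to $z$.

5. Apply Theorem 4 to $z+r+x'$ on $G$, obtaining $z_1$, and to $z+r$ on $G[V^*]$, obtaining $z_2$. Let $F$ and $F^*$ be minimum spanning trees of $G$ and $G[V^*]$. Return
   $$H=z_1+z_2-z+10F+10F^*.$$

**Proposition 10** *Algorithm R is well defined, takes polynomial time, and returns a feasible solution.*

**Proof:** Each link has a level in exactly one pass. No level exceeds $h$, because each link costs at most $\mu<\frac{\lambda_{h+1}}{32M}$.

*Step 2.* Every vital vertex is within $5\rho_s$ of a node of $A_s$. This is clear for $s=0$, and it follows inductively from Lemma 9(b), since $5\rho_s+4M\lambda_s\le5M\lambda_s=5\rho_{s+1}$. Hence Step 2(b) moves each end by at most $6\rho_s$. For a link of level $s$ and original cost $c_e$,

$$24\rho_s\le\frac{768\,c_e}{M^2}\le\frac{c_e}M. \tag{4}$$

The new link thus costs at most $2c_e\le\frac{\lambda_s}{16}$, as Lemma 9 requires.

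An edge created at a level below $s$ costs at most $3M\lambda_{s-1}\le\lambda_s$. So every edge of $A_s$ of cost greater than $\lambda_s$ comes from $A_0$. Summing geometric series gives

$$\sum_{s<h}\sigma_s\lambda_s\le\sum_{s<h}\lambda_s+2\sum_{f\in A_0}\ \sum_{s:\,\lambda_s<c_f}\lambda_s\le6\mu. \tag{5}$$

Let $\Delta_s$ be the total excess of the windows of $A_s$. By the construction of $A_{s+1}$ and Lemma 9(c),

$$c(A_s)-c(A_{s+1})=\Delta_s+c(X_s)-c(Y_s)\ge\Delta_s+\tfrac12c(X_s)-\tfrac12\sigma_s\lambda_s.$$

Summing over $s$ and using (5), we obtain

$$c(A_h)+\sum_{s<h}\Big(\Delta_s+\tfrac12c(X_s)\Big)\le4\mu. \tag{6}$$

*Steps 3 and 4.* A subtree of $A_s$ of cost at most $3M\lambda_s$ is traversed by a closed walk of cost at most $6M\lambda_s$. It therefore contains at most $6M^4\le M^5$ nodes of $N_s$. This applies to every window and every component of $D_s$. By (6) it also applies to $A_h$. So the bounds on the number of nodes in Lemmas 6 and 7 hold.

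By induction, iteration $s$ of Step 4 starts with a reserve of at least $L$ on every edge of $A_{s+1}$, and ends with such a reserve on $A_s$. (Edges between copies of one vertex are zero vectors, and may be given any reserve.) So the chord copies required by Lemma 7 are present. Every change to the current vector in Steps 1–4 is an addition of weight, a rerouting, or an application of Lemma 6 or 7. Hence $z+r$ is admissible when Step 5 begins.

*Step 5.* Since $z$ is integral, $z_1\ge z$ and $z_2\ge z$. Thus $H\ge z_1+10F$, which is $k$-edge connected. Also $H\ge z_2+10F^*$, which is $l$-edge connected on $V^*$.

*Running time.* There are $O(1+\log(\mu/c_0))$ levels. Each link enters at most one set $Y_s$, where it causes at most two new node copies. So all the trees have polynomial size, and polynomially many linear programs are solved. Their constraint matrices have entries $0$ and $\pm1$. Each solution therefore multiplies the common denominator of the current values by a determinant of polynomial bit length, and all numbers keep polynomial size. ■

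**Theorem 11 (Upper Bound on the Integrality Gap)** *There is an absolute constant $C$ such that, for all $k\ge l\ge2$, the solution returned by Algorithm R satisfies*

$$c(H)\le\Big(1+\frac{C\log l}{l}\Big)\,opt_{LP}.$$

**Proof:** By (4), the reroutings in Step 2(b) add at most $\frac1Mcx^*$ to the cost over all four passes. They put edges of total cost at most $\frac1Mcx^*$ into $r$. The exceptional links contribute at most $\frac2Mcx^*$ more to $r$.

Now consider Steps 3 and 4 in one pass. Step 3 adds at most $(K+L)c(A_h)+20\mu$. Iteration $s$ of Step 4 adds at most

$$(2K+2)\,g_s\lambda_s+(2L+1)\,\Delta_s+\big(c(Y_s)+L\,c(X_s)\big),$$

where the three terms come from parts (a), (b) and (c). The final rounding on $A_0$ adds at most $\mu$.

By (5) and (6), $\sum_s(c(X_s)+\sigma_s\lambda_s)\le14\mu$. Lemma 9(c) then gives $\sum_sg_s\lambda_s\le420\mu$ and $\sum_sc(Y_s)\le7\mu$. Together with (6), this shows that Steps 3 and 4 add $O(K\mu)$ in each pass. Since $K=O(\log l)$, $M\ge l$ and $\mu\le\frac2lcx^*$, at the start of Step 5 we have

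$$c(z+r)\le cx^*+O\Big(\frac{\log l}l\Big)cx^*\qquad\text{and}\qquad cr\le\frac3l\,cx^*. \tag{7}$$

By Theorem 4, $cz_1\le c(z+r)+cx'$ and $c(z_2-z)\le cr$. Also $c(F)\le\frac2kcx$ and $c(F^*)=\mu$. Therefore

$$c(H)\le\Big(1+\frac{20}k\Big)cx+O\Big(\frac{\log l}l\Big)cx^*.$$

The theorem follows, because $k\ge l$ and $cx^*\le cx=opt_{LP}$. ■

**Corollary 12 (Approximation Guarantee)** *For $k\ge l\ge2$, VCC has a deterministic approximation algorithm with guarantee $\min\{2,\,1+\frac{C\log l}l\}$. The integrality gap of LP(VCC) is at most the same value.*

**Proof:** Return the cheaper of the solutions from Theorem 3 and Algorithm R, and apply Proposition 10 and Theorem 11. ■

### 3.3 The Special Case VCC$(k,1,V^*)$

For $l=1$, Theorem 3 cannot be improved relative to LP(VCC). It can be improved relative to the integer optimum. We use trees and $T$-joins as in [3], but choose all the trees together by means of Lemma 2.

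**Theorem 13** *VCC$(k,1,V^*)$ has an approximation algorithm with guarantee $\frac32$ for even $k$ and $\frac32+\frac1{2k}$ for odd $k$.*

**Proof:** Let $j=\lceil\frac k2\rceil$, and let $x^\circ$ be an optimal integer solution. It contains a spanning tree of the core, so it satisfies the core inequalities of $\mathcal P(j,1)$. Together with (1), this gives $\frac{2j}kx^\circ\in\mathcal P(j,1)$. By Lemma 2 we can therefore find an integer $y\in\mathcal P(j,1)$ with $cy\le\frac{2j}k\,opt$.

By the theorem of Tutte and Nash-Williams [15], the partition inequalities imply that $y$ contains $j$ edge-disjoint spanning trees of $G$. They can be found in polynomial time, as a list of trees with multiplicities [5]. For each of $\lfloor\frac k2\rfloor$ of them, add to $y$ a minimum $T$-join, where $T$ is the set of odd degree vertices of that tree.

A tree together with its join is connected and Eulerian, so it crosses every cut at least twice. Counting the remaining tree when $k$ is odd, the result is $k$-edge connected. Its core is connected because $y\in\mathcal P(j,1)$. Each join costs at most $\frac1k\,opt$, so the total cost is at most

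$$\frac{2\lceil k/2\rceil+\lfloor k/2\rfloor}{k}\,opt,$$

which is the stated bound. ■

## 4 Extension: Multiple Vital Cores

Let $V_1^*,\dots,V_q^*$ be pairwise disjoint non-empty cores with requirements $1\le l_1,\dots,l_q\le k$. We now ask for a cheapest $k$-edge connected spanning multi-subgraph $H$ such that each $H[V_m^*]$ is $l_m$-edge connected. The cut relaxation has one system of constraints for $G$ and one for each core. Boyd and Cameron [3] solved the case in which all requirements equal $1$.

**Theorem 14** *Let $l=\min_m l_m$. For any number of disjoint cores, a solution of cost at most twice the value of the cut relaxation can be found in polynomial time. If $l\ge2$, the factor $2$ can be replaced by $1+O(\frac{\log l}l)$, with a constant independent of $q$ and $k$.*

**Proof:** The cores have disjoint edge sets. Their partition systems therefore define a single contrapolymatroid, whose supermodular function is the sum of the individual functions. The proofs of Lemma 2 and of the cost bound in Theorem 3 then apply unchanged.

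For the second claim, take shortest path costs within each core, and start from an optimal LP solution $x$. Process the cores one at a time by Steps 1–4 of Algorithm R, using the current feasible vector in place of a new LP solution. When core $m$ is processed, $x'$ consists of all coordinates outside it. Only the cut systems of $G$ and $G[V_m^*]$ involve the edges being changed, so the analysis of Section 3 applies with $l_m$ in place of $l$. It gives vectors $z^m$ and $r^m$ satisfying (7), with $x^*$ the part of $x$ inside $V_m^*$.

Apply Theorem 4 to the resulting vector on $G$, obtaining $z_1$. Apply it also to each $z^m+r^m$ on its core, obtaining $z_2^m$. With $F_m^*$ a minimum spanning tree of core $m$, return

$$z_1+10F+\sum_m\big(z_2^m-z^m+10F_m^*\big).$$

This is feasible as in Proposition 10. The extra cost for core $m$ is $O(\frac{\log l_m}{l_m})$ times the cost of $x$ inside that core, and these latter costs sum to at most $cx$. The copies of $F$ add at most $\frac{20}kcx$. ■

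## 5 Conclusion

The approximation guarantee and the integrality gap of VCC are at most $2$, and both tend to $1$ as $l$ grows, uniformly in $k$. For $l=1$ the gap of the cut relaxation is exactly $2$. For odd $l\ge3$ it lies between $1+\frac1l$ and $1+O(\frac{\log l}l)$.

We have not determined whether the logarithm is necessary. It enters only through the number of phases in Lemma 6. It also remains open whether a guarantee below $2$, independent of $k$, is possible for small $l\ge2$.
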